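# Recursive Error Learning Is Rate-Optimal: Tight Error Bounds for Fokker-Planck PDEs from Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of a stochastic differential equation solves a Fokker-Planck PDE, and the error of any approximation to it solves a PDE of the same form. That error can be learned by a physics-informed neural network (PINN), the error of this network by another, and so on. Existing worst-case bounds built on this recursion assume that some error network captures most of its target. We remove the assumption. All error networks may share one architecture, as small as three neurons, and each is frozen once trained. We cap their input weights and raise the cap in steps. For smooth problems, including those with degenerate noise, we prove that $\epsilon^{-o(1)}$ networks give a computable bound within $\epsilon$ of the true worst-case error. For nondegenerate noise in $n$ dimensions and an error with $s$ extra derivatives, $K$ networks attain the rate $K^{-s/(n+2)+o(1)}$, for every $s$. Joint training cannot improve this exponent. Without the cap, even nearly optimal training can be limited to a finite order.

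## 1 Introduction

*Stochastic differential equations* (SDEs) describe uncertain motion in many safety-critical systems. Safety arguments for these systems rest on the probability density function (PDF) of the state, which solves the Fokker-Planck equation (FP-PDE). *Physics-informed neural networks* (PINNs) approximate this solution without data. To support a safety argument, an approximation needs a worst-case error bound that is both valid and tight.

Kong et al. [2025] construct such bounds by learning the error recursively. Their bound is arbitrarily tight if two error networks reach prescribed relative accuracies. This condition involves the unknown solution, and they give no network size or training rule that ensures it. Their second error network was synthesized from the exact solution, and a later application leaves the sufficient check unevaluated [Kong et al., 2026].

A natural alternative is to let many small networks each remove a little of the error. The recursion is then a pure greedy algorithm, which never revises its earlier terms. Each frozen term leaves artifacts for later terms to remove, and such algorithms can be very slow. For general dictionaries, the sharp rate after $K$ terms is $K^{-0.182\ldots}$ [Klusowski and Siegel, 2023].

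In this work, we show that a stepwise cap on the input weights makes the recursion converge at every order that the solution permits. The key observation is that the artifacts of networks with weights at most $W$ can be expanded in neurons with slightly larger weights. The cost of this expansion is proportional to the *remaining loss*, however large the terms that cancelled to produce it. Each increase of the cap therefore restarts the greedy analysis, and weak gains compound.

The contributions are:

- a contraction inequality for the recursion, under a training condition that a finite search can enforce (Theorem 1);
- computable, arbitrarily tight worst-case bounds, with a count of the networks needed (Theorem 2 and Corollary 2);
- convergence at the optimal Sobolev rate of joint training (Corollary 1 and Theorem 3); and
- a proof that the cap cannot be dropped (Theorem 4).

**Related Work.** Sequential correction networks reach very high accuracy in experiments [Wang and Lai, 2024; Aldirany et al., 2024], where the frequency scale is also raised between stages. Existing analyses assume that each stage is expressive enough [Ainsworth and Dong, 2021], or that best-approximation errors decay [Yang and He, 2026]. Zhang et al. [2026] study the existence of stagewise approximations. For finite elements, the analogous hypothesis is the saturation assumption [Bank and Smith, 1993], which Dörfler and Nochetto [2002] proved up to data oscillation. Theorem 1 plays that role here.

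Greedy training attains optimal rates when all earlier coefficients are refitted at every step [Siegel and Xu, 2022; Siegel et al., 2023]. Multiscale kernel methods freeze their levels, but solve a growing linear system on each [Wendland, 2010]. We know of no earlier proof of optimal rates of all orders for greedily trained, frozen networks of fixed size.

Bounding an error by a residual is classical; for PINNs, see Hillebrecht and Unger [2022] and Mukherjee et al. [2026]. Our proofs also use the greedy recurrences of DeVore and Temlyakov [1996] and Temlyakov [2000], and the ridgelet formula of Murata [1996] and Candès [1999].

## 2 Problem Formulation

Consider the SDE $d\boldsymbol x=f\,dt+g\,d\boldsymbol w$ in $\mathbb R^n$, and put $S=gg^\top$. Its PDF satisfies

$$\mathcal D[p]:=\partial_tp+\nabla\cdot(fp)-\tfrac12\sum_{i,j}\partial_i\partial_j(S_{ij}p)=0,\qquad p(\cdot,0)=p_0 .$$

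The coefficients $f$ and $S$ are smooth, and $S$ may be singular.

Fix a bounded open box $X$ and a set $X'\subset X$. Let $\Omega=X\times(0,T)$ and $\Sigma=\partial X\times(0,T)$, and write $z=(x,t)$, so that $z_{n+1}=t$. Let $\hat p$ approximate $p$, with $p,\hat p\in C^2(\bar\Omega)$. Define

$$e_1=p-\hat p,\qquad e_1^*(t)=\sup_{x\in X'}|e_1(x,t)|.$$

The equation on $\Omega$ does not determine $p$ without information on $\Sigma$. We assume that a continuous $h$ and a number $\varepsilon_\partial\in[0,1]$ are known with $|p-h|\le\varepsilon_\partial$ on $\Sigma$. For exact boundary data, $\varepsilon_\partial=0$. For the SDE on all of $\mathbb R^n$, we take $h=0$ and let $\varepsilon_\partial$ be a tail bound.

**Problem 1.** Given $\hat p$, a fixed architecture and $\epsilon>0$, train error networks $\hat e_1,\dots,\hat e_K$ one at a time, never changing an earlier one. Compute from them a function $B$ with

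$$e_1^*(t)\le B(t)\le e_1^*(t)+\epsilon\qquad\text{for all }t\in[0,T],$$

using as few networks as possible.

**Remark 1.** The dimension $n$ is fixed. Constants $c,C>0$ may depend on $\Omega$, the coefficients and the fixed choices in Section 3. Other dependence is shown by subscripts. "Large" means above such a constant.

## 3 Recursive Error Learning via Fixed-Size PINNs

**Loss.** For $v(z)=\int\tilde v(\xi)e^{i\xi\cdot z}d\xi$, put

$$|v|_s=\|\langle\xi\rangle^s\tilde v\|_{L^2},\qquad \langle\xi\rangle^2=1+|\xi_x|^2+|\xi_t|.$$

Let $V^s$ consist of the restrictions to $\Omega$ of functions with $|v|_s<\infty$, with the quotient norm. By reflection across the faces, $\|u\|_{V^2}$ is equivalent to the $L^2(\Omega)$ norm of $(u,\nabla u,\nabla^2u,\partial_tu)$.

The physics-informed loss is $\mathcal L(u)=\|y-\mathcal Au\|^2$, where

$$\mathcal Au=\big(\mathcal D[u],\,u(\cdot,0),\,u|_\Sigma\big),\qquad y=(0,p_0,h).$$

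We treat two Hilbert norms, each with an exponent $\kappa$.

- *Plain loss*, $\kappa=n+10$. All three components are measured in $L^2$. Any $S\succeq0$ is allowed.
- *Trace loss*, $\kappa=n+2$. Here $S$ is uniformly positive definite and $\varepsilon_\partial=0$. The first component is measured in $L^2$. The other two are measured jointly by the least $V^2$ norm of a function with those traces.

In both cases $\mathcal A$ is bounded on $V^2$. Appendix A.1 gives the standard stability estimates

$$\|u\|_{L^2(\Omega)}^2\le C\|\mathcal Au\|\,\|u\|_{V^2}\quad\text{(plain)},\qquad \|u\|_{V^2}\le C\|\mathcal Au\|\quad\text{(trace)}.\tag{1}$$

**Error Networks.** We require an analytic activation.

**Assumption 1.** The activation $\sigma$ is real on $\mathbb R$ and not affine. It is holomorphic on a strip around $\mathbb R$, on which $|\sigma''(\zeta)|\le Ce^{-|\operatorname{Re}\zeta|}$.

This covers Tanh, Softplus and GeLU. Fix a feed-forward architecture of any depth, with at least three neurons in its first layer. Its output $\phi$ is a linear combination of all hidden neurons, with weight vector $a$. We identify a network with its parameters.

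Put $W_{(l)}=W$ for $l\le n$ and $W_{(n+1)}=W^2$, and let $\Pi_W=\{w:|w_l|\le W_{(l)}\text{ for all }l\}$. The class $\mathcal N(W)$ consists of the networks with

- first-layer weight vectors in $\Pi_W$,
- biases of modulus at most $W^3$, and
- weights between hidden layers bounded by a fixed constant.

The vector $a$ is unrestricted. The class contains the three-neuron *bumps*

$$\psi_{w,b}(z)=\psi(w\cdot z+b),\qquad \psi(s)=\sigma(s+1)-2\sigma(s)+\sigma(s-1),$$

for $w\in\Pi_W$ and $|b|\le W^3-1$.

**Recursive Training.** Let $E_k=\hat e_1+\dots+\hat e_k$ and $r_k=y-\mathcal A(\hat p+E_{k-1})$. Fix a weight decay $\mu>0$. The $k$-th network is trained on

$$J_k(\phi)=\|r_k-\mathcal A\phi\|^2+\mu|a|^2 .$$

Define

$$\|\phi\|_*^2=\|\mathcal A\phi\|^2+\mu|a|^2,\qquad \operatorname{gain}_k(\phi)=|\langle r_k,\mathcal A\phi\rangle|/\|\phi\|_* ,$$

with gain zero if $a=0$. The best scalar multiple of $\phi$ lowers $J_k$ from $J_k(0)$ by exactly $\operatorname{gain}_k(\phi)^2$.

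**Definition 1 (Admissible run).** Fix $\tau\in(0,1]$, and let $G(W)$ be either $W$ or $e^{\sqrt{\log W}}$. Put

$$N(W)=\lceil\log^2W\rceil,\qquad W_0=3,\qquad N_i=N(W_i),\qquad W_{i+1}=N_i^6W_i .$$

Level $i\ge1$ consists of $M_i=\lceil W_i^\kappa G(W_i)\rceil$ consecutive networks from $\mathcal N(W_i)$. The run is *admissible* if each network $\hat e_k$ of level $i$ satisfies

$$\langle r_k,\mathcal A\hat e_k\rangle\ge\|\hat e_k\|_*^2,\qquad \|\hat e_k\|_*\ge\tau\operatorname{gain}_k(\phi)-W_i^{-\kappa}\|r_k\|\tag{2}$$

whenever $\phi$ is a bump in $\mathcal N(W_i)$ or an earlier network of that level.

**Feasibility Analysis.** If $\hat e_k$ is optimally scaled, the first condition in (2) is an equality and $\|\hat e_k\|_*=\operatorname{gain}_k(\hat e_k)$. Hence exact minimizers of $J_k$ over $\mathcal N(W_i)$ are admissible. So are optimally scaled networks that achieve a fraction $\tau^2$ of the best decrease.

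Global optimization is not needed. Since $\|\psi_{w,b}\|_*^2\ge6\mu$, the gain of a bump is $W_i^C\|r_k\|$-Lipschitz in $(w,b)$. The following procedure is therefore admissible.

1. Search a grid of $W_i^C$ bumps, together with the earlier networks of the level, and take the best candidate at its best scale.
2. Run any optimizer that stays in $\mathcal N(W_i)$ and does not increase $J_k$.
3. Rescale the result optimally.

None of these steps uses $p$, and no network has to approximate its target error well.

## 4 Arbitrarily Tight Error Bound

All proofs are in Appendix A. The bound itself comes from the classical maximum principle. Put $c_{\mathcal D}=\max\{0,-\min_{\bar\Omega}\mathcal D[1]\}$ and $u_K=\hat p+E_K$, and define

$$R_K=e^{c_{\mathcal D}T}\Big(\|p_0-u_K(\cdot,0)\|_{L^\infty(X)}+\|h-u_K\|_{L^\infty(\Sigma)}+\varepsilon_\partial+T\|\mathcal D[u_K]\|_{L^\infty(\Omega)}\Big).$$

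**Lemma 1.** For any error networks, $|e_1-E_K|\le R_K$ on $\bar\Omega$. Hence $B(t)=\sup_{X'}|E_K(\cdot,t)|+R_K$ satisfies

$$e_1^*(t)\le B(t)\le e_1^*(t)+2R_K .$$

Both $B$ and $R_K$ are computed from known functions. It remains to show that the recursion makes $R_K$ small.

Let $\Omega^+$ be the closed box obtained by moving each face of $\Omega$ outward by 1. With $N=N(W)$, we measure regularity at scale $W$ by

$$[u]_W=\max_{0\le j\le N}\ \max_{l\le n+1}\ (N^2W_{(l)})^{-j}\sup_{\Omega^+}|\partial_l^ju| .$$

In the next three lemmas, $W$ is large and $u\in C^\infty(\Omega^+)$.

**Lemma 2.** Every $\phi\in\mathcal N(W)$ satisfies $[\phi]_W\le W^C|a|$.

A sum of networks may be tiny on $\Omega$ and large just outside it. The next lemma replaces it by a band-limited function that is small everywhere. The factor $e^{-N}$ decays faster than every power of $W$.

**Lemma 3.** There is a real $v$, with $\tilde v$ supported where $|\xi_l|\le CN^5W_{(l)}$ for all $l$, such that

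$$\|u-v\|_{C^2(\bar\Omega)}\le W^Ce^{-N}[u]_W,\qquad |v|_2\le N^CW^{(\kappa-n-2)/2}\|\mathcal Au\|+W^Ce^{-N}[u]_W .$$

Moreover,

$$\|u\|_{C^2(\bar\Omega)}\le W^C\min\big\{[u]_W,\ \|\mathcal Au\|+e^{-N}[u]_W\big\}.\tag{3}$$

Expanding $v$ in bumps gives the estimate that restarts the greedy analysis.

**Lemma 4.** For $\rho$ in the loss space, let $\Gamma(\rho)$ be the supremum of $|\langle\rho,\mathcal A\psi_{w,b}\rangle|/\|\psi_{w,b}\|_*$ over the bumps in $\mathcal N(N^6W)$. Then

$$|\langle\rho,\mathcal Au\rangle|\le N^CW^{\kappa/2}\|\mathcal Au\|\,\Gamma(\rho)+W^Ce^{-N}[u]_W\|\rho\| .$$

Let $K_i=M_1+\dots+M_i$ and $\ell_i=\mathcal L(\hat p+E_{K_i})^{1/2}$, with $K_0=0$. We can now state the main result.

**Theorem 1 (Contraction).** For every admissible run, every large $i$ and every $\bar e\in C^\infty(\Omega^+)$,

$$\ell_{i+1}\le\max\Big\{G(W_{i+1})^{-\tau/72}\,\ell_i,\ \ 2\mathcal L(\hat p+\bar e)^{1/2}+2e^{-N_i/2}\big([\bar e]_{W_i}+\ell_0\big)\Big\}.$$

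Each level thus either contracts the loss, or comes within a factor 2 of every correction that is regular at the previous scale, up to a negligible term. The cap grows by only a power of $\log W$ per level, while the contraction is stronger than every such power. This produces convergence of every order.

**Corollary 1 (Sobolev rates).** Let $\varepsilon_\partial=0$ and $G(W)=e^{\sqrt{\log W}}$. For every $s>0$ and every admissible run,

$$\mathcal L(\hat p+E_K)^{1/2}\le C_s\,K^{-s/\kappa+o(1)}\,\|e_1\|_{V^{2+s}} .$$

For the trace loss, the left side is equivalent to $\|e_1-E_K\|_{V^2}$, and the exponent is $s/(n+2)$.

The schedule does not depend on $s$. With $\hat p=0$, the corollary gives the rate of the recursion as a solver.

We say that $e_1$ has *bandwidth $F\ge2$ with exponent $q\ge1$* if it has a smooth extension to $\Omega^+$ with

$$|\partial_l^je_1|\le F^q(j!)^qF_{(l)}^j\qquad\text{for all }j\ge0,\ l\le n+1 .$$

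This holds for some $F$ and $q$ when $p$ has a Gevrey extension and $\hat p$ is a network with analytic activation.

**Theorem 2 (Arbitrary tightness).** Every admissible run has the following properties at the level ends $K=K_i$, $i\ge1$.

(a) If $e_1\in C^\infty(\bar\Omega)$, then $R_K\le C_{\nu,e_1}K^{-\nu}+K^C\varepsilon_\partial$ for every $\nu>0$.

(b) If $e_1$ has finite bandwidth and $G(W)=W$, then

$$R_K\le C_{e_1}\exp\Big(-c\,\frac{\log^2K}{\log\log K}\Big)+K^C\varepsilon_\partial .$$

(c) Let $G(W)=e^{\sqrt{\log W}}$, and fix $q$ and $\nu$. For $F\ge C_{q,\nu}$, there is a level end $K\le F^{\kappa+o(1)}$ at which $R_K\le F^{-\nu}+K^C\varepsilon_\partial$, for every $e_1$ of bandwidth $F$ with exponent $q$.

Part (c) supplies the hypothesis behind the first-order bound of Kong et al. [2025]. Suppose that $\varepsilon_\partial=0$ and $e_1^*(t)\ge F^{1-\nu}$. Their relative approximation factor for the summed network then satisfies

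$$\alpha_1(t)=\frac{\sup_{X'}|e_1-E_K|}{\sup_{X'}|E_K|}\le\frac{R_K}{\sup_{X'}|E_K|}\le\frac1{F-1},$$

and the middle quantity is computable. Also $B(t)\le(1+2/F)\,e_1^*(t)$.

On the whole space, enlarging the box removes the boundary term.

**Corollary 2 (Whole space).** Suppose that $f,S,p,\hat p$ are smooth on $\mathbb R^n\times[0,T]$, and that they and each of their derivatives grow at most polynomially. Suppose also that $\mathcal D[1]$ is bounded below and that a bound $p\le Ce^{-c|x|}$ is known. Choose a cube of half-width $O(\log(1/\epsilon))$ for which $h=0$ gives $\varepsilon_\partial\le\epsilon^2$, and rescale it to $(-1,1)^n$. Then every admissible run with the plain loss and $G(W)=W$ solves Problem 1 with $K=\epsilon^{-o(1)}$ networks as $\epsilon\to0$.

The conditions on $f$ and $S$ hold for the pendulum, Duffing and Ornstein-Uhlenbeck systems of Kong et al. [2025].

## 5 Optimality and the Role of the Cap

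**Joint Training.** Kong et al. [2025] suggest that joint training may outperform separate training. A standard entropy argument shows that it cannot improve the exponents obtained above for the trace loss.

**Theorem 3 (Lower bound).** Fix $\nu\ge1$. Let $\mathcal S$ be the set of all sums of $K$ networks of the fixed architecture whose parameters are bounded by $F^\nu$. Suppose that $F\ge C_\nu$ and $K\le c_\nu F^{n+2}/\log F$. For each of the norms $L^\infty(\Omega)$ and $V^2$, there is a function $e$ of norm at most 1 whose distance from $\mathcal S$ is at least $1/8$. It has bandwidth $F$ with exponent $C$, and $\|e\|_{V^{2+s}}\le C_sF^s\|e\|_{V^2}$ for all $s>0$.

The function $e$ is the error of $\hat p=p-e$. The $L^\infty$ statement matches the count $F^{n+2+o(1)}$ in Theorem 2(c). After rescaling, the $V^2$ statement gives a worst-case error of at least $c_{s,\nu}(K\log K)^{-s/(n+2)}$ on the unit ball of $V^{2+s}$, for networks with polynomially bounded parameters. This matches Corollary 1.

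**Training Without a Cap.** Removing the cap can only increase the best gain available at a given stage. Nevertheless, it destroys the guarantee.

**Theorem 4 (The cap is needed).** Take $\mathcal D=\partial_t-\Delta$, $X=(0,1)^n$, the plain loss with exact boundary data, and one hidden layer of $m\ge3$ Tanh neurons with unrestricted weights and biases. Let $\tau^2<1-1/m$. There are an analytic $e_1$ and a run with two properties:

- every $\hat e_k$ is optimally scaled and achieves at least a fraction $\tau^2$ of the best possible decrease of $J_k$;
- $\mathcal L(\hat p+E_K)\ge cK^{-C}$ for all $K\ge1$.

With the cap, Theorem 2 shows that the same training rule on the same problem converges faster than every power of $K$.

## 6 Conclusion

Recursive error learning does not need any single accurate error network. With a stepwise weight cap, frozen networks of fixed size give arbitrarily tight worst-case bounds. For nondegenerate noise and the trace loss, they do so at the optimal rate.

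The results are asymptotic, have large constants, and do not remove the curse of dimensionality. They assume exact loss integrals, and we report no experiments. We do not claim that the exponent $n+10$ or the rate in Theorem 2(b) is optimal. It also remains open whether exact minimization without a cap has finite order.

## Appendix A: Proofs

### A.1 Proof of Eq. (1) and Lemma 1

Write $\mathcal D[u]=\partial_tu+\nabla\cdot(\bar fu-\frac12S\nabla u)$, where $\bar f_i=f_i-\frac12\sum_j\partial_jS_{ij}$. Then $\nabla\cdot\bar f=\mathcal D[1]$. Multiplying by $u$ and using $S\succeq0$ gives

$$\frac d{dt}\int_Xu^2\le c_{\mathcal D}\int_Xu^2+2\int_X|u\,\mathcal D[u]|+C\int_{\partial X}|u|\,(|u|+|\nabla u|).$$

The $L^2$ norms of $u(\cdot,0)$, $u|_\Sigma$ and $\nabla u|_\Sigma$ are at most $C\|u\|_{V^2}$. Gronwall's inequality gives the plain estimate.

For the trace estimate, subtract the minimal extension of the traces, so that the traces of $u$ vanish. Testing with $u$ and with $\partial_tu$ bounds $u$, $\nabla u$ and $\partial_tu$ in $L^2$ by $C\|\mathcal D[u]\|_{L^2}$. The $H^2$ estimate for uniformly elliptic Dirichlet problems on convex domains [Grisvard, 1985, Ch. 3] then bounds $\nabla^2u$.

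For Lemma 1, let $e=p-u_K=e_1-E_K$. Let $m_0$ be the supremum of $|e|$ on the initial and lateral boundary, and let $m_1>\|\mathcal D[e]\|_\infty$. Each function

$$\Phi=\pm e^{-c_{\mathcal D}t}e(x,t)-m_0-tm_1$$

is nonpositive on that boundary and satisfies $(\mathcal D+c_{\mathcal D})\Phi<0$. At a positive maximum in $X\times(0,T]$, we would have $(\mathcal D+c_{\mathcal D})\Phi\ge0$, because $\mathcal D[1]+c_{\mathcal D}\ge0$. Hence $\Phi\le0$, which gives $|e|\le R_K$. ∎

### A.2 Proof of Lemma 2

Shift the $l$-th coordinate of $z\in\Omega^+$ by a complex number of modulus at most $c/W_{(l)}$. The first-layer preactivations change by at most $c$. By Assumption 1, $\sigma'$ is bounded on the strip, and the inner weights are bounded. For small $c$, all preactivations therefore stay in the strip.

On this disc, $\phi$ is holomorphic and $|\phi|\le CW^3|a|$. Cauchy's estimate gives

$$|\partial_l^j\phi|\le CW^3|a|\,j!\,(W_{(l)}/c)^j .$$

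For $j\le N$ and large $W$, we have $j!\,c^{-j}\le N^{2j}$. ∎

### A.3 Proof of Lemma 3

Normalize $[u]_W=1$. Let $\delta$ denote any quantity of the form $W^Ce^{-N}$.

*Step 1: an extension in $L^2$.* We construct $v$ with the required spectrum and

$$\|u-v\|_{C^2(\bar\Omega)}\le\delta,\qquad \|v\|_{L^2(\mathbb R^{n+1})}\le C\|u\|_{L^2(\Omega)}+\delta .\tag{4}$$

For every $d>0$, a polynomial $P$ of degree less than $N$ satisfies

$$\|P\|_{L^2(0,d/N^2)}\le e^2\|P\|_{L^2(-d,0)} .$$

Indeed, the Legendre polynomials satisfy $|P_k(x)|\le e^{k\operatorname{arccosh}x}\le e^2$ for $k<N$ and $1\le x\le1+2/N^2$. Expand $P$ in them and use $\sum_{k<N}(2k+1)=N^2$. This gives $|P|^2\le e^4N^2d^{-1}\|P\|^2_{L^2(-d,0)}$ on $(0,d/N^2)$.

Take $d_l=(N^2W_{(l)})^{-1}$. On a line parallel to the $l$-th axis, let $P$ be the Taylor polynomial of $u$ of degree $N-1$ at a face of $\Omega$. Within distance $d_l$ of the face, $|u-P|\le1/N!\le e^{-N}$. Let $\Omega'$ be $\Omega$ enlarged by $d_l/N^2$ on both sides in each direction $l$. Applying the polynomial inequality one coordinate at a time gives

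$$\|u\|_{L^2(\Omega')}\le C\big(\|u\|_{L^2(\Omega)}+e^{-N}\big).$$

Choose a smooth cutoff $0\le\chi\le1$, equal to 1 on $\Omega$ and supported in $\Omega'$, with $|\partial_l^j\chi|\le(CN^3/d_l)^j$ for $j\le N$. It is obtained by convolving an indicator with $N$ mollifiers in each coordinate [Hörmander, 1983, §1.4]. By Leibniz's rule, $|\partial_l^N(\chi u)|\le(C_1N^5W_{(l)})^N$. Integration by parts then gives

$$|\widetilde{\chi u}(\xi)|\le Ce^{-N}\omega(\xi)^{-N},\qquad \omega(\xi)=\max_l\frac{|\xi_l|}{eC_1N^5W_{(l)}} .$$

Let $v$ be the Fourier truncation of $\chi u$ to $\{\omega\le1\}$. Since $\int_{\omega>1}(1+|\xi|^2)\,\omega^{-N}d\xi\le W^C$, the first bound in (4) holds. The second follows from Plancherel's theorem.

By Cauchy-Schwarz on its spectrum, any function with this spectrum satisfies $\|v\|_{C^2}\le W^C\|v\|_{L^2}$. In particular $\|u\|_{C^2(\bar\Omega)}\le W^C$, which is the first bound in (3). It follows that $\|\mathcal Au\|\le W^C$.

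*Step 2: the plain loss.* Put $U=\|u\|_{L^2(\Omega)}$. By (4), both $|v|_2$ and $\|u\|_{V^2}$ are at most $CN^{10}W^2(U+\delta)$. Then (1) gives

$$U^2\le CN^{10}W^2\|\mathcal Au\|(U+\delta).$$

So $U\le\delta$ or $U\le CN^{10}W^2\|\mathcal Au\|$. In both cases $|v|_2\le CN^{20}W^4\|\mathcal Au\|+\delta$, as required for $\kappa=n+10$.

*Step 3: the trace loss.* By (1), $u|_\Omega$ has an extension $\bar u$ with $|\bar u|_2\le C\|\mathcal Au\|\le W^C$. Let $v_0$ be its Fourier truncation to $\Pi_W$. Then

$$|v_0|_2\le C\|\mathcal Au\|,\qquad [v_0]_W\le W^C,\qquad \|u-v_0\|_{L^2(\Omega)}\le CW^{-2}\|\mathcal Au\| .$$

Apply Step 1 to $u-v_0$. It gives $v_1$ with $\|u-v_0-v_1\|_{C^2(\bar\Omega)}\le\delta$ and $|v_1|_2\le CN^{10}\|\mathcal Au\|+\delta$. Take $v=v_0+v_1$.

For either loss, the second bound in (3) follows from $\|v\|_{C^2}\le W^C|v|_2$. ∎

### A.4 Proof of Lemma 4

The function $\psi$ is the convolution of $\sigma''$ with a hat function. It is therefore nonzero, and it and its derivatives are $O(e^{-|s|})$. Put $\Psi(\lambda)=\int\psi(s)e^{-i\lambda s}ds$. Choose $\eta\in C_c^\infty(0,\infty)$ with $\int\eta(\lambda)\Psi(\lambda)\lambda^{-n-1}d\lambda=1$.

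For $v$ from Lemma 3, define

$$\gamma(w,b)=\int\tilde v(\lambda w)\,\eta(\lambda)\,e^{-i\lambda b}\,d\lambda .$$

Integrating first in $b$ and then in $w$ gives

$$\iint\gamma(w,b)\,\psi_{w,b}(z)\,db\,dw=\iint\tilde v(\lambda w)\,\eta(\lambda)\Psi(\lambda)\,e^{i\lambda w\cdot z}\,d\lambda\,dw=v(z).$$

For large $W$, $\gamma$ vanishes unless $w\in\Pi_{N^6W}$, a set of volume at most $N^CW^{n+2}$. Plancherel's theorem in $b$ gives

$$\iint\langle w\rangle^4|\gamma|^2\,db\,dw\le C|v|_2^2 .$$

Let $I_w=\{b:|b|\le|w|\max_{\bar\Omega}|z|+N\}$. For $w\in\Pi_{N^6W}$ and $b\in I_w$, the bump $\psi_{w,b}$ lies in $\mathcal N(N^6W)$. Bound $\|\mathcal A\psi_{w,b}\|^2$ by the integrals over $\Omega$ that are equivalent to the squared $V^2$ norm, and integrate in $b$ first. This gives

$$\int_{I_w}\|\psi_{w,b}\|_*^2\,db\le C\langle w\rangle^4+6\mu|I_w|\le CN\langle w\rangle^4,\qquad \int_{\mathbb R\setminus I_w}\|\mathcal A\psi_{w,b}\|^2\,db\le Ce^{-2N}\langle w\rangle^4 .$$

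The same computation shows that the integral representing $v$ converges absolutely in $V^2$. By Cauchy-Schwarz,

$$|\langle\rho,\mathcal Av\rangle|\le N^CW^{(n+2)/2}\,|v|_2\,\big(\Gamma(\rho)+e^{-N}\|\rho\|\big).$$

Insert the two bounds of Lemma 3. The remainder terms have the stated form, because $\Gamma(\rho)\le\|\rho\|$ and $\|\mathcal Au\|\le W^C[u]_W$. ∎

### A.5 Proof of Theorem 1

Put $c_k=\|\hat e_k\|_*$. The first condition in (2) gives

$$\|r_{k+1}\|^2\le\|r_k\|^2-c_k^2 .\tag{5}$$

So the loss never increases, and every network has $|a|\le\mu^{-1/2}\ell_0$.

Write $W=W_i$, $N=N_i$, $W'=W_{i+1}$, $G=G(W')$ and $M=M_{i+1}$. Put

$$\zeta=\mathcal L(\hat p+\bar e)^{1/2}+e^{-N/2}([\bar e]_W+\ell_0).$$

Suppose, for a contradiction, that $\ell_{i+1}>\max\{G^{-\tau/72}\ell_i,\,2\zeta\}$. Every residual of level $i+1$ then has norm above this value.

*Step 1: the residual at the start of the level.* Call this residual $r$, and put $u=\bar e-E_{K_i}$. Since $K_i\le W^C$, Lemma 2 gives $[u]_W\le[\bar e]_W+W^C\ell_0$. Also $r-\mathcal Au=y-\mathcal A(\hat p+\bar e)$, so $\|\mathcal Au\|\le\ell_i+\zeta\le2\ell_i$.

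For large $W$, we have $2N^C\le G^{1/4}$ and $W^Ce^{-N}\le e^{-N/2}$. Lemma 4 therefore gives, for all $\rho$,

$$|\langle\rho,r\rangle|\le\Lambda_0\,\Gamma(\rho)+\zeta\|\rho\|,\qquad \Lambda_0:=W'^{\kappa/2}G^{1/4}\ell_i .\tag{6}$$

*Step 2: a lower bound on each step.* Renumber the networks of the level as $k=0,\dots,M-1$, so that $r_0=r$. Put $A_k=\|r_k\|^2$ and $\Lambda_k=\Lambda_0+\sum_{j<k}c_j$. Let $\Gamma_k$ be the supremum of the gains that appear in (2). By (6),

$$A_k=\langle r_k,r\rangle-\sum_{j<k}\langle r_k,\mathcal A\hat e_j\rangle\le\Gamma_k\Lambda_k+\zeta\|r_k\| .$$

Since $\zeta\le\|r_k\|/2$, we obtain $\Gamma_k\ge A_k/(2\Lambda_k)$.

By (5) and Cauchy-Schwarz, $\Lambda_k\le2\sqrt M\,\ell_i$. Since $G\le W'$ and $\kappa\ge3$, for large $W$ we have

$$\frac{\|r_k\|}{\Lambda_k}\ge\tfrac13W'^{-(\kappa+1)/2-1/72}\ge\frac4\tau\,W'^{-\kappa}.$$

With $\beta=\tau/4$, the second condition in (2) now gives

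$$c_k\ge\beta A_k/\Lambda_k .\tag{7}$$

*Step 3: the greedy recurrences.* By (5) and (7), $A_{k+1}\le A_k(1-\beta c_k/\Lambda_k)$. By concavity, $\Lambda_{k+1}^\beta\le\Lambda_k^\beta(1+\beta c_k/\Lambda_k)$. Hence $A_k\Lambda_k^\beta$ is nonincreasing.

Next put $Y_k=A_k/\Lambda_k^2$. By (5) and (7) again, $Y_{k+1}\le Y_k(1-\beta^2Y_k)$. So $1/Y_{k+1}\ge1/Y_k+\beta^2$, and $Y_M\le(\beta^2M)^{-1}$. Combining the two facts,

$$A_M^{2+\beta}=(A_M\Lambda_M^\beta)^2\,Y_M^\beta\le A_0^{2+\beta}\Big(\frac{\Lambda_0^2}{\beta^2MA_0}\Big)^\beta\le A_0^{2+\beta}\big(\beta^{-2}G^{-1/2}\big)^\beta\le A_0^{2+\beta}G^{-\beta/4}.$$

Since $\beta\le1/4$, this gives $\ell_{i+1}/\ell_i\le G^{-\beta/(8(2+\beta))}\le G^{-\tau/72}$, a contradiction. ∎

### A.6 Proof of Corollary 1 and Theorem 2

We use two consequences of the preceding results.

First, $\mathcal L(\hat p+\bar e)^{1/2}\le C(\varepsilon_\partial+\|e_1-\bar e\|_{V^2})$. Let $D_i$ be positive numbers with $D_i/D_{i+1}\le G(W_{i+1})^{\tau/72}$ for $i\ge i_0$, where $i_0$ is large. Suppose that, for these $i$, some $\bar e$ makes the second entry in Theorem 1 at most $C'D_{i+1}+C\varepsilon_\partial$. Induction then gives

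$$\ell_i\le\max\{C',\ell_0/D_{i_0}\}\,D_i+C\varepsilon_\partial\qquad(i\ge i_0).\tag{8}$$

Second, $R_K\le C(\|e_1-E_K\|_{C^2(\bar\Omega)}+\varepsilon_\partial)$. Applying (3) to $\bar e-E_{K_i}$ gives, for large $i$,

$$R_{K_i}\le W_i^C\Big(\ell_i+\varepsilon_\partial+\|e_1-\bar e\|_{C^2(\bar\Omega)}+e^{-N_i}\big([\bar e]_{W_i}+\ell_0\big)\Big).\tag{9}$$

The finitely many earlier levels only affect constants.

*Corollary 1.* Normalize $\|e_1\|_{V^{2+s}}=1$, so that $\ell_0\le C$. Let $\bar e$ be the Fourier truncation to $\Pi_{W_i}$ of a minimal extension of $e_1$. Then $\|e_1-\bar e\|_{V^2}\le W_i^{-s}$ and $[\bar e]_{W_i}\le W_i^C$.

Take $D_i=W_{i-1}^{-s}$. The ratio $D_i/D_{i+1}=N_{i-1}^{6s}$ is eventually below $G(W_{i+1})^{\tau/72}$. So (8) gives $\ell_i\le C_sW_{i-1}^{-s}$. For $K_i\le K\le K_{i+1}$ we have $K=W_{i-1}^{\kappa+o(1)}$, and the loss is monotone.

*Part (a).* Truncate a compactly supported smooth extension of $e_1$ in the same way. Then $\|e_1-\bar e\|_{C^2}\le C_{s,e_1}W_i^{-s}$ for every $s$, and $[\bar e]_{W_i}\le C_{e_1}$. As above, $\ell_i\le C_{s,e_1}W_{i-1}^{-s}+C\varepsilon_\partial$, for either choice of $G$. Apply (9), use $W_i\le K_i\le W_i^C$, and take $s$ large.

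*Part (b).* Take $\bar e=e_1$. Since $(j!)^q\le N^{qj}$ for $j\le N$,

$$[e_1]_W\le F^q\qquad\text{whenever }W\ge FN(W)^q .\tag{10}$$

Put $L_i=\log W_i$ and $D_i=\exp(-c_1L_i^2/\log L_i)$. For large $i$, we have $L_{i+1}-L_i\le13\log L_i$. Hence $D_i/D_{i+1}\le W_{i+1}^{26c_1}$ and $e^{-N_i/2}\le D_{i+1}$. Choose $26c_1=\tau/72$, and apply (8) and (9). Halving $c_1$ absorbs the factor $W_i^C$, and $\log K_i\asymp L_i$.

*Part (c).* Here constants may depend on $q$. Let $i$ be the first large index with $W_i\ge FN_i^q$. Then $W_i\le F(\log F)^C$, and (10) holds at this level and all later ones. By (3), $\ell_0\le F^C$. After $j$ further levels, Theorem 1 gives

$$\ell_{i+j}\le F^Ce^{-(\tau/72)j\sqrt{\log F}}+F^Ce^{-\frac12\log^2F}+C\varepsilon_\partial .$$

Take $j=\lceil C_\nu\sqrt{\log F}\rceil$ with $C_\nu$ large. Then $W_{i+j}\le F(\log F)^{Cj}=F^{1+o(1)}$, so $K_{i+j}\le F^{\kappa+o(1)}$. Now (9) gives the claim. ∎

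### A.7 Proof of Corollary 2

Let $\varrho$ be the half-width of the cube. Rescaling preserves the values of $\mathcal D[1]$, so $c_{\mathcal D}$ is bounded independently of $\varrho$.

The coefficients enter the proofs through only three constants: the norm of $\mathcal A$, the constant in (1), and the constant in the bound on $R_K$ preceding (9). By A.1 and polynomial growth, all three are at most $\Theta=\varrho^{O(1)}$.

For $W\ge\Theta$, these factors are absorbed into $W^C$, except that $N^C$ becomes $\Theta N^C$ in Lemma 3 and $\Theta^2N^C$ in Lemma 4. Since $G(W)=W$, the proof of Theorem 1 applies as soon as $W_i\ge C\Theta^9$.

Each $C^j$ norm of the rescaled error is $\varrho^{O_j(1)}$. At these levels, (8) and (9) therefore give

$$R_K\le\varrho^{O_\nu(1)}K^{-\nu}+K^C\epsilon^2,$$

with $C$ independent of $\varrho$ and $\nu$. Since $K_{i+1}=K_i^{1+o(1)}$, for each $\nu>C$ there is a level end $K=\epsilon^{-1/\nu+o(1)}$ with $2R_K\le\epsilon$. As $\nu$ is arbitrary, Lemma 1 completes the proof. ∎

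### A.8 Proof of Theorem 3

Let $\mathcal U$ be spanned by the functions $\cos(\xi\cdot z)$ that are periodic on the box $\Omega$ and have $F_{(l)}/2\le\xi_l\le F_{(l)}$ for all $l$. Then $\dim\mathcal U\ge cF^{n+2}$.

For $e\in\mathcal U$, Parseval's identity gives $\|e\|_{V^2}\ge cF^2\|e\|_{L^2(\Omega)}$. Multiplying $e$ by a fixed smooth cutoff gives $\|e\|_{V^{2+s}}\le C_sF^{2+s}\|e\|_{L^2(\Omega)}$. This follows from Leibniz's rule for even integers $s$, and by interpolation otherwise. In either norm, an element of the unit ball of $\mathcal U$ has coefficients with absolute sum at most $F^C$. It therefore has bandwidth $F$ with exponent $C$.

By volume comparison, this unit ball contains $2^{\dim\mathcal U}$ points at mutual distance at least $1/2$. The set $\mathcal S$ is the image of a cube of side $2F^\nu$ in $\mathbb R^{CK}$ under a map that is $F^{C_\nu}$-Lipschitz into $C^2(\bar\Omega)$. So $\mathcal S$ is covered by $F^{C_\nu K}$ balls of radius $1/16$.

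If every one of the separated points were within $1/8$ of $\mathcal S$, each would be within $3/16$ of a different center. This would force $2^{\dim\mathcal U}\le F^{C_\nu K}$, which fails for small $c_\nu$. ∎

### A.9 Proof of Theorem 4

Let $F_{j+1}=F_j^{101}$, $\phi_j=\tanh(F_j(x_1-\frac12))$ and $d_j=\mathcal A\phi_j/\|\mathcal A\phi_j\|$. Here $o(1)$ denotes a quantity that tends to 0 as $F_1\to\infty$, uniformly in all indices and networks.

We have $\|\mathcal A\phi_j\|\asymp F_j^{3/2}$. The interior component of $d_j$ is $O(F_j^{-1/2})$ in $L^1$ and $O(F_j^{1/2})$ in $L^\infty$. Its other components are $O(F_j^{-3/2})$.

*Step 1: a network correlates with at most $m$ of the $d_j$.* For a network $\phi$, let $J$ be the set of $j$ for which some neuron has $F_j^{1/10}\le|w|\le F_j^{10}$. These ranges are disjoint, so $|J|\le m$.

Fix $j\notin J$. Let $Z\subset\Omega$ be the union of the slabs $\{|w\cdot z+b|\le\log|w|\}$ over the neurons with $|w|>F_j^{10}$. Then $|Z|\le CF_j^{-9}$. Off $Z$, these neurons contribute $O(|a|)$ to $\mathcal D[\phi]$, and the other neurons contribute $O(F_j^{1/5}|a|)$. Treating $\Omega\setminus Z$, $Z$ and the boundary separately gives

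$$|\langle d_j,\mathcal A\phi\rangle|\le CF_j^{-3/10}|a|+C(F_j^{-4}+F_j^{-3/2})\|\mathcal A\phi\| .$$

Consequently,

$$\sum_{j\notin J}|\langle d_j,\mathcal A\phi\rangle|\le o(1)\,\|\phi\|_* .\tag{11}$$

Taking $\phi=\phi_i$ shows that the Gram matrix of the $d_j$ has off-diagonal absolute row sums $o(1)$.

*Step 2: the run.* Fix a small $\varepsilon>0$, then a large $F_1$, and let $e_1=\phi_1$. We maintain

$$r_k=\sum_{j\le k}\theta_jd_j,\qquad \min_{j\le k}|\theta_j|\ge\tfrac12\varepsilon^3\theta>0,\qquad \theta:=\max_{j\le k}|\theta_j| .\tag{12}$$

This holds for $k=1$. Among the $m-1$ coefficients of largest modulus, let $I$ index those with $|\theta_j|\ge\varepsilon\theta$. Put $Q=\sum_I\theta_j^2$, so that $\theta^2\le Q\le m\theta^2$. By (11), every network has squared gain at most

$$(1+o(1))\,\frac m{m-1}\,(1+m\varepsilon^2)\,Q .$$

Let $\phi$ be the combination of at most $m$ of the $\phi_j$ with

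$$\mathcal A\phi=\sum_I\theta_jd_j+\varepsilon\sqrt Q\,d_{k+1}.$$

Then $\langle r_k,\mathcal A\phi\rangle=(1+o(1))Q$ and $\|\phi\|_*^2=(1+\varepsilon^2+o(1))Q$. Since $\tau^2<1-1/m$, its squared gain is at least $\tau^2$ times the best possible, for small $\varepsilon$ and large $F_1$. Let $\hat e_k=\lambda\phi$, where $\lambda=(1+\varepsilon^2)^{-1}+o(1)$ is the optimal scale.

The coefficients in $I$ are multiplied by $1-\lambda\in[\varepsilon^2/2,1]$. The new coefficient has modulus in $[\varepsilon\theta/2,\theta]$. So the maximum does not increase, and (12) persists.

*Step 3: the rate.* By (12), $\|r_k\|^2\ge ck\theta^2$. Optimal scaling gives

$$\|r_k\|^2-\|r_{k+1}\|^2\le2\operatorname{gain}_k(\hat e_k)^2\le C\theta^2 .$$

Thus $\|r_{k+1}\|^2\ge(1-C/k)\|r_k\|^2$. No $r_k$ vanishes, so multiplying these inequalities over $k>2C$ proves the claim. ∎
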